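# Sunny Right Bregman Retractions, Legendre Functions and Reflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a proper, lower semicontinuous and convex function on a real Banach space $X$, Gâteaux differentiable on the nonempty interior $U$ of its domain. We prove that if $X$ is reflexive and $f$ is Legendre, then for every convex set $C$ which is closed in $U$, the nonempty fixed point set of any right quasi-Bregman nonexpansive self-map of $C$ is a sunny right quasi-Bregman nonexpansive retract of $C$. We also prove the converse: if $\dim X\ge2$ and this conclusion holds for all such $C$, then $X$ is reflexive and $f$ is Legendre. In a reflexive space the single set $C=U$ suffices for the converse. An example in $\ell_1$ shows that it does not suffice in general.

**2020 Mathematics Subject Classification:** 46B10, 47H09, 47H10, 52A41, 54C15.

**Key words and phrases.** Bregman distance, Bregman projection, fixed point set, Legendre function, quasi-nonexpansive operator, reflexive Banach space, sunny retraction.

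## 1 Introduction

In a Hilbert space, the fixed point set of a quasi-nonexpansive self-map of a closed and convex set $C$ is closed and convex, so the nearest point projection retracts $C$ onto it. The work of Bruck [5, 6] and Reich [15] on nonexpansive and sunny nonexpansive retractions carries parts of this picture over to Banach spaces.

Martín-Márquez, Reich and Sabach obtained a counterpart for the Bregman distance $D_f$ and right quasi-Bregman nonexpansive (R-QBNE) operators [12, Theorem 4.5 and Corollary 4.7]. They assume that $X$ is reflexive, that $f:X\to\mathbb R$ is Legendre, cofinite and totally convex, and that $f^*$ is totally convex. They show that $K$ is a sunny R-QBNE retract of $X$ exactly when $\nabla f(K)$ is closed and convex, and that the fixed point set of every R-QBNE operator $T:X\to X$ is such a retract. For $f=\frac12\|\cdot\|^2$ in smooth, strictly convex and reflexive spaces, results of this kind are due to Kohsaka and Takahashi [10] and to Ibaraki and Takahashi [8]; see also [9], and [16, Lemma 2.4] for families of operators. A recent account of left and right Bregman projections is given by Kostecki [11].

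These fixed point results are proved by passing to $X^*$, where a right projection becomes a left projection onto a convex set [3]. Accordingly, the operator is defined on the whole space or on a set $C$ for which $\nabla f(C)$ is convex. For self-maps of an ordinary convex set this approach breaks down, because $\nabla f(\operatorname{Fix}(T))$ need not be convex (Example 6.1).

In the present paper we construct the retraction by a convex minimization in $X$ itself, and we determine when it always exists. Write $U=\operatorname{int}\operatorname{dom}f$. We show that if $X$ is reflexive and $f$ is Legendre, then the retraction theorem holds on every convex set which is closed in $U$, without total convexity, cofiniteness or a full domain (Theorem 3.2). Our main result says that, when $\dim X\geq2$, these two remaining hypotheses are necessary (Theorem 5.1). The converse assumes nothing about $f$ beyond admissibility, as defined below. In particular, in a reflexive space of dimension at least two, the retraction theorem on $U$ characterizes the Legendre functions among the admissible ones.

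Section 2 collects definitions and tools. Section 3 contains the construction of the retraction. In Section 4 we derive properties of $f$ from the existence of retractions, and in Section 5 we prove the characterization. The examples of Section 6 show why its restrictions are needed.

## 2 Preliminaries

Throughout, $X$ is a real Banach space, not assumed to be reflexive. We regard $X$ as a subspace of $X^{**}$, and write $\langle\xi,z\rangle$ for the pairing of $\xi\in X^*$ with $z\in X^{**}$. The indicator function of a set $C$ is $\iota_C$. Topological terms refer to the norm unless another topology is named.

### 2.1 Admissible functions

A function $f:X\to(-\infty,+\infty]$ is *admissible* if it is proper, lower semicontinuous and convex, the interior of its domain is nonempty, and $f$ is Gâteaux differentiable there. We always assume that $f$ is admissible, and we put
$$U:=\operatorname{int}\operatorname{dom}f,\qquad G:=\nabla f(U),\qquad \Omega:=\operatorname{int}\operatorname{dom}f^*,$$
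where $f^*$ is the Fenchel conjugate of $f$. Then $f$ is continuous on $U$, $\operatorname{dom}f\subset\overline U$, and $\partial f(x)=\{\nabla f(x)\}$ for $x\in U$. Subgradients of $f^*$ are taken in $X^{**}$.

When $X$ is reflexive, $f$ is called *Legendre* if $\Omega\ne\emptyset$ and both $\partial f$ and $\partial f^*$ are single-valued on their domains. In that case $f$ is strictly convex on $U$, $\operatorname{dom}\partial f=U$ and $G=\Omega$ (see [2, Section 5]).

The *Bregman distance* from $x\in\operatorname{dom}f$ to $y\in U$ is
$$D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle=f(x)+f^*(\nabla f(y))-\langle\nabla f(y),x\rangle.$$
It satisfies the *three point identity*
$$D_f(x,p)=D_f(x,y)+D_f(y,p)+\langle\nabla f(y)-\nabla f(p),x-y\rangle,\qquad x,y,p\in U.\tag{1}$$
If $f$ is strictly convex on $U$, then $D_f(x,y)>0$ for distinct $x,y\in U$, and $\nabla f$ is strictly monotone. Comparing $\nabla f(y)$ with $\nabla f(y+tv)$ for small $t>0$, we see that in this case
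$$\text{no nonzero } v\in X \text{ attains its supremum over } G.\tag{2}$$

### 2.2 Tools from Convex Analysis

We use three classical facts (see [4, 14, 17]). Here $g$ and $h$ are proper, lower semicontinuous and convex functions on a Banach space $E$.

**(F1)** (Sum rule.) If $g$ is finite and continuous at some point of $\operatorname{dom}h$, then $\partial(g+h)=\partial g+\partial h$.

**(F2)** (Brøndsted–Rockafellar.) If $\alpha,\lambda>0$ and $g(x)+g^*(\xi)-\langle\xi,x\rangle\le\alpha$, then there are $x'\in E$ and $\xi'\in\partial g(x')$ with $\|x'-x\|\le\lambda$ and $\|\xi'-\xi\|\le\alpha/\lambda$. In particular, $\operatorname{ran}\partial g$ is dense in $\operatorname{dom}g^*$.

**(F3)** (Moreau–Rockafellar.) A functional $\xi$ belongs to $\operatorname{int}\operatorname{dom}g^*$ if and only if all the sublevel sets of $g-\xi$ are bounded.

### 2.3 Right Bregman nonexpansive operators and retractions

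Let $C\subset U$ be nonempty and convex. Following [12], an operator $T:C\to C$ is *right quasi-Bregman nonexpansive* (R-QBNE) if $\operatorname{Fix}(T)\neq\emptyset$ and
$$D_f(Tx,p)\le D_f(x,p)\qquad\forall x\in C,\ p\in\operatorname{Fix}(T).$$
No continuity is required. A *retraction* of $C$ onto $K\subset C$ is an operator $R:C\to K$ which fixes each point of $K$. It is *sunny* if $R(Rx+t(x-Rx))=Rx$ whenever $x\in C$, $t\ge0$ and $Rx+t(x-Rx)\in C$. The range of a (sunny) R-QBNE retraction is a *(sunny) R-QBNE retract* of $C$.

**Definition 2.1** (Retraction property). We say that $f$ has the *retraction property on $C$* if $\operatorname{Fix}(T)$ is a sunny R-QBNE retract of $C$ for every R-QBNE operator $T:C\to C$.

The next statement is essentially [12, Proposition 4.1 and Corollary 4.2]. We include a proof because we assume only strict convexity.

**Proposition 2.2** (Variational description of sunny retractions). *Let $f$ be strictly convex on $U$, let $C\subset U$ be convex, and let $\emptyset\ne K\subset C$. Then $K$ is a sunny R-QBNE retract of $C$ if and only if for each $x\in C$ there is $y\in K$ such that*
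$$\langle\nabla f(p)-\nabla f(y),y-x\rangle\ge0\qquad\forall p\in K.\tag{3}$$
*In this case the sunny R-QBNE retraction is unique. It maps $x$ to $y$, which is the right Bregman projection of $x$ onto $K$, that is, the unique minimizer of $D_f(x,\cdot)$ over $K$.*

*Proof.* Let $R$ be a sunny R-QBNE retraction and put $y=Rx$. Then $D_f(y,p)\le D_f(y+t(x-y),p)$ for $t\in[0,1]$ and $p\in K$. Differentiating at $t=0$ gives (3).

Conversely, (3) and (1) give
$$D_f(x,y)+D_f(y,p)\le D_f(x,p)\qquad\forall p\in K.$$
Hence a solution $y\in K$ of (3) is the unique minimizer of $D_f(x,\cdot)$ over $K$, and $Rx:=y$ defines an R-QBNE retraction. It is sunny because (3) remains true when $x$ is replaced by $y+t(x-y)$ with $t\ge0$. $\square$

## 3 Right Bregman nonexpansive retracts of convex sets

We first describe fixed point sets by a separation condition. On a general convex set, this condition takes the place of the convexity of $\nabla f(K)$.

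**Proposition 3.1** (Characterization of fixed point sets). *Let $f$ be strictly convex on $U$, let $C\subset U$ be convex, and let $\emptyset\ne K\subset C$. The following statements are equivalent.*

(i) *$K=\operatorname{Fix}(T)$ for some R-QBNE operator $T:C\to C$.*

(ii) *$K$ is the common fixed point set of a family of R-QBNE self-maps of $C$.*

(iii) *For each $y\in C\setminus K$ there is $z\in C$ such that*
$$\inf_{p\in K}\langle\nabla f(p)-\nabla f(y),z-y\rangle>0.\tag{4}$$

*Proof.* By (1), for $y,z,p\in C$ we have
$$D_f(z,p)-D_f(y,p)=D_f(z,y)-\langle\nabla f(p)-\nabla f(y),z-y\rangle.\tag{5}$$
Clearly (i) implies (ii). If (ii) holds and $y\in C\setminus K$, choose a member $T$ of the family with $z:=Ty\ne y$. By (5), the infimum in (4) is at least $D_f(z,y)>0$.

Assume (iii). Given $y\in C\setminus K$, let $\delta>0$ be the infimum in (4), and put $z_t=y+t(z-y)$. Since $D_f(z_t,y)=o(t)$, there is $t\in(0,1)$ with $D_f(z_t,y)<t\delta$. Set $Ty:=z_t$. By (5), $D_f(Ty,p)<D_f(y,p)$ for all $p\in K$. Letting $T$ be the identity on $K$, we obtain (i). $\square$

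The proof of the next theorem looks for a point which cannot be moved closer to all the points of $K$ at once. This idea is in the spirit of Bruck's minimality argument [6]. The use of the sum rule to keep a minimizer inside $U$ is familiar from the theory of left projections [1, 2].

**Theorem 3.2** (Characterization of sunny R-QBNE retracts). *Let $C\subset U$ be convex, and assume one of the following.*

(H1) *$X$ is reflexive, $f$ is Legendre and $C$ is closed in $U$.*

(H2) *$f$ is strictly convex on $U$ and $C$ is weakly compact.*

*For a nonempty set $K\subset C$, the following statements are equivalent.*

(i) *$K$ is a sunny R-QBNE retract of $C$.*

(ii) *$K$ is an R-QBNE retract of $C$.*

(iii) *$K$ is the common fixed point set of a family of R-QBNE self-maps of $C$.*

(iv) *For each $y\in C\setminus K$ there is $z\in C$ satisfying (4).*

*When they hold, the unique sunny R-QBNE retraction of $C$ onto $K$ is the right Bregman projection. In particular, $f$ has the retraction property on $C$.*

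*Proof.* The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) are immediate, and (iii)$\Rightarrow$(iv) is part of Proposition 3.1. Assume (iv), fix $x\in C$, and define
$$k(y):=\iota_{\overline C}(y)+\sup_{p\in K}\langle\nabla f(p),x-y\rangle,\qquad y\in X.$$
This function is proper, lower semicontinuous and convex, and $k(x)=0$.

The function $f+k$ attains its minimum at some point $y\in\overline C$. Under (H2) this follows from weak lower semicontinuity. Under (H1), fix $p\in K$. Then $f+k\ge f-\nabla f(p)+\langle\nabla f(p),x\rangle$ and $\nabla f(p)\in\Omega$. By (F3) and reflexivity, the sublevel sets of $f+k$ are weakly compact, so a minimizer exists in this case too.

Since $f$ is continuous at $x\in\operatorname{dom}k$, (F1) provides $\xi\in\partial f(y)$ with $-\xi\in\partial k(y)$. Under (H1) it follows that $y\in U\cap\overline C=C$, and under (H2) we have $\overline C=C$. Thus $y\in C$ and $\xi=\nabla f(y)$, so that
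$$k(z)\ge k(y)-\langle\nabla f(y),z-y\rangle\qquad\forall z\in C.\tag{6}$$

Suppose that $y\notin K$. Take $z$ as in (4), and let $\delta>0$ be the infimum there. Then
$$k(z)=\sup_{p\in K}\big[\langle\nabla f(p),x-y\rangle-\langle\nabla f(p),z-y\rangle\big]\le k(y)-\langle\nabla f(y),z-y\rangle-\delta.$$
As $k(y)$ is finite, this contradicts (6). Hence $y\in K$. Taking $z=x$ in (6), we get $k(y)\le\langle\nabla f(y),x-y\rangle$, which is (3). Proposition 2.2 completes the proof. $\square$

For $C=U$ the separation condition has a familiar form. The following consequence contains [12, Theorem 4.5 and Corollary 4.7]. Unlike Theorem 3.2, it can also be reached by conjugation, from the results on left projections in [2].

**Corollary 3.3.** *Let $X$ be reflexive and let $f$ be Legendre. A nonempty set $K\subset U$ is a sunny R-QBNE retract of $U$ if and only if $\nabla f(K)$ is convex and closed in $\Omega$. This is the case for the fixed point set of every R-QBNE operator $T:U\to U$.*

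*Proof.* Since $U$ is open, the separation theorem shows that Theorem 3.2(iv) means that $\nabla f(y)\notin\overline{\operatorname{conv}}\,\nabla f(K)$ for all $y\in U\setminus K$. As $\nabla f$ is a bijection of $U$ onto the convex set $\Omega$, this says that $\nabla f(K)=\Omega\cap\overline{\operatorname{conv}}\,\nabla f(K)$. $\square$

## 4 Functions with the retraction property

**Throughout this section, $\dim X\ge2$ and $f$ has the retraction property on $U$.** Our aim is to show that $f$ is strictly convex on $U$, that $\operatorname{dom}\partial f=U$, and that $\emptyset\neq\Omega\subset G=\operatorname{dom}\partial f^*$.

### 4.1 Strict convexity and essential smoothness

**Lemma 4.1** (Dual form of the retraction property). *The function $f$ is strictly convex on $U$. If $D\subset X^*$ is weak\* closed and convex, $D\cap G\ne\emptyset$ and $x\in U$, then there is $y\in U$ such that*
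$$\nabla f(y)\in D\qquad\text{and}\qquad\langle\eta-\nabla f(y),y-x\rangle\ge0\quad\forall\eta\in D\cap G.\tag{7}$$
*If $D$ is the weak\* closed convex hull of a subset of $G$, the inequality holds for all $\eta\in D$.*

*Proof.* Suppose that $f$ is affine on a segment $[a,b]\subset U$ with $a\neq b$. Then $D_f(a,b)=D_f(b,a)=0$. The operator defined by $Tb=b$ and $Tx=a$ for $x\ne b$ is therefore R-QBNE, with fixed point set $\{a,b\}$. Let $R$ be a sunny retraction onto this set, and let $m=(a+b)/2$. By symmetry we may assume that $Rm=a$. Then $Rb=R(a+2(m-a))=a$, which is impossible. So $f$ is strictly convex on $U$.

Let $K=\{y\in U:\nabla f(y)\in D\}$. If $y\in U\setminus K$, there is $v\in X$ with $\inf_{\eta\in D}\langle\eta-\nabla f(y),v\rangle>0$. Hence (4) holds with $z=y+tv$ for small $t>0$. By Proposition 3.1 and the retraction property, $K$ is a sunny R-QBNE retract of $U$, and Proposition 2.2 gives (7). Finally, the inequality in (7) defines a weak\* closed convex set of functionals $\eta$, which proves the last assertion. $\square$

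From now on, $\Phi:G\to U$ denotes the inverse of $\nabla f$.

**Proposition 4.2** (Essential smoothness). *We have $\operatorname{dom}\partial f=U$. Consequently, $G$ is dense in $\operatorname{dom}f^*$.*

*Proof.* *Step 1. Given $x\in U$, $v\in X\setminus\{0\}$ and $\eta\in G$, there is $y\in U\cap(x+\mathbb Rv)$ with $\langle\nabla f(y),v\rangle=\langle\eta,v\rangle$.*

Put $c=\langle\eta,v\rangle$, and let $y$ satisfy (7) for $D=\{\zeta:\langle\zeta,v\rangle=c\}$. Suppose that $u:=y-x\notin\mathbb Rv$. On a small closed disc about the origin of $\mathbb R^2$, the function
$$F(s,t)=f(y+sv+tu)-cs-t\langle\nabla f(y),u\rangle$$
is continuous and strictly convex, and its gradient vanishes at the origin. So for small $\alpha>0$, the function $F(s,t)+\alpha t$ attains its minimum over the disc at an interior point. The corresponding point $y'\in U$ satisfies $\nabla f(y')\in D$ and $\langle\nabla f(y')-\nabla f(y),u\rangle=-\alpha$. This contradicts (7).

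*Step 2. If $b\notin U$ and $\xi\in\partial f(b)$, then*
$$\langle\eta-\xi,b-x\rangle\le0\qquad\forall\eta\in G,\ x\in U.\tag{8}$$

Apply Step 1 with $v=b-x$. The resulting point is $y=x+tv$ with $t<1$, because $b\notin U$. Monotonicity of $\partial f$ gives $(1-t)\langle\xi-\nabla f(y),v\rangle\ge0$, and (8) follows.

*Step 3.* Suppose that such $b$ and $\xi$ exist. Fix $x\in U$ and a two-dimensional affine plane $\Pi$ containing $x$ and $b$. The set $V=U\cap\Pi$ is open and convex in $\Pi$, and $b$ is one of its boundary points. The boundary of a planar open convex set has a tangent line at all but countably many points. Choose a boundary point $b'$ at which there is a tangent line, so close to $b$ that $x+b-b'\in U$.

Applying (8) at the point $x+b-b'$, we get $\langle\eta-\xi,b'-x\rangle\le0$ for all $\eta\in G$. Hence $f-\xi$ is nonincreasing along $[x,b')$. By lower semicontinuity, $b'$ minimizes $f-\xi$ over $[x,b']$. Since $f$ is continuous at $x$, (F1) shows that there is $\xi'\in\partial f(b')$.

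As $b'\notin U$, Step 2 applies to $b'$ and $\xi'$. Thus $\langle\eta-\xi',x'-b'\rangle\ge0$ for all $\eta\in G$ and $x'\in V$. The closed cone generated by $V-b'$ is a half-plane, so it contains a line $\mathbb R\tau$ with $\tau\neq0$. Therefore $\langle\eta-\xi',\tau\rangle=0$ for all $\eta\in G$, contrary to (2).

We conclude that $\operatorname{dom}\partial f=U$. Hence $G=\operatorname{ran}\partial f$, and the density assertion follows from (F2). $\square$

### 4.2 The range of the gradient

**Proposition 4.3** (Subdifferentiability of the conjugate). *We have $\operatorname{dom}\partial f^*=G$. In particular, $\Omega\subset G$.*

*Proof.* If $\xi\in G$, then $\Phi\xi\in\partial f^*(\xi)$. Conversely, let $z\in\partial f^*(\xi)$, where $z\in X^{**}$. We claim that
$$\langle\eta-\xi,z-x\rangle>0\qquad\text{for some }\eta\in\operatorname{dom}f^*\text{ and }x\in U.\tag{9}$$
Suppose not. Take $\eta\in G\setminus\{\xi\}$ and put $w=\xi-\eta$. Then $\langle w,x\rangle\le\langle w,z\rangle$ for all $x\in U$, and hence for all $x\in\operatorname{dom}f$. It follows that $f^*(\xi+w)\le f^*(\xi)+\langle w,z\rangle<\infty$. The failure of (9) for $\xi+w$ now gives $\langle w,z\rangle\le\langle w,x\rangle$ for all $x\in U$. So $w$ is constant on the open set $U$, although $w\ne0$. This proves the claim.

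Fix $\eta$ and $x$ as in (9). The open half-space $H=\{\zeta:\langle\zeta-\xi,z-x\rangle>0\}$ contains the points $\xi+(\eta-\xi)/n$ of $\operatorname{dom}f^*$. By Proposition 4.2, there is a sequence $\{\xi_n\}$ in $G\cap H$ converging to $\xi$. Its closed convex hull $D$ is compact, hence weak\* closed, and $\xi\in D\subset\overline H$.

Let $y$ be given by Lemma 4.1 for $D$ and $x$, and put $\zeta=\nabla f(y)$. Since $\zeta\in\overline H$ and $\xi\in D$,
$$f^*(\zeta)-f^*(\xi)\ge\langle\zeta-\xi,z\rangle\ge\langle\zeta-\xi,x\rangle\ge\langle\zeta-\xi,y\rangle.$$
Therefore
$$f(y)+f^*(\xi)-\langle\xi,y\rangle\le f(y)+f^*(\zeta)-\langle\zeta,y\rangle=0,$$
that is, $\xi=\nabla f(y)\in G$. Finally, $f^*$ is continuous, and so subdifferentiable, on $\Omega$. $\square$

**Proposition 4.4** (Segments in $G$). *The set $G$ is convex. Let $\xi_0,\xi_1\in G$ be distinct, and put $w=\xi_1-\xi_0$ and $\xi_t=\xi_0+tw$. Then $\varphi(t):=\langle w,\Phi\xi_t\rangle$ is continuous and strictly increasing on $[0,1]$, and it is the derivative of $t\mapsto f^*(\xi_t)$ on this interval.*

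*Proof.* The function $\varphi$ is defined and strictly increasing on $I=\{t\in[0,1]:\xi_t\in G\}$. Given $c\in(\varphi(0),\varphi(1))$, choose $x\in[\Phi\xi_0,\Phi\xi_1]$ with $\langle w,x\rangle=c$. Lemma 4.1, applied to $D=[\xi_0,\xi_1]$, gives $t\in I$ such that
$$(s-t)(\varphi(t)-c)\ge0\qquad\forall s\in[0,1].$$
This excludes $t=0$ and $t=1$, and then forces $\varphi(t)=c$. Thus $\varphi$ has a strictly increasing inverse $\theta:[\varphi(0),\varphi(1)]\to I$.

We show that $\theta$ is continuous. Fix $u\in X$ with $\langle w,u\rangle=1$. For $c,c'$ in the domain of $\theta$, put $p=\Phi\xi_{\theta(c)}$, $p'=\Phi\xi_{\theta(c')}$ and $a=p+2(c'-c)u$. If $c'$ is close to $c$, then $a\in U$, and (1) gives
$$D_f(a,p)\ge\langle\nabla f(p')-\nabla f(p),a-p'\rangle=(\theta(c')-\theta(c))(c'-c)\ge0.$$
The left-hand side is $o(|c'-c|)$, because $f$ is Gâteaux differentiable at $p$. Hence $\theta(c')\to\theta(c)$ as $c'\to c$.

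It follows that $I=[0,1]$ and that $\varphi$ is continuous. Since $\varphi$ is a continuous selection of the subdifferential of the convex function $t\mapsto f^*(\xi_t)$, it is its derivative. $\square$

### 4.3 The domain of the conjugate

It remains to prove that $\Omega\ne\emptyset$. For $n\ge1$, let
$$F_n:=\{\xi\in\operatorname{dom}f^*:\ f^*(\eta)\ge f^*(\xi)-n\|\eta-\xi\|\ \ \forall\eta\in X^*\}.$$
Each $F_n$ is closed because $f^*$ is lower semicontinuous, and $f^*$ is $n$-Lipschitz on $F_n$. A point $\xi\in F_n$ minimizes $f^*+n\|\cdot-\xi\|$, so it belongs to $\operatorname{dom}\partial f^*=G$ by (F1). Conversely, $\xi\in G$ belongs to $F_n$ when $n\ge\|\Phi\xi\|$. Hence
$$G=\bigcup_{n\ge1}F_n.\tag{10}$$
For $\xi\in G$ and $\varepsilon>0$, put
$$W(\xi,\varepsilon):=\{\eta\in G:\ \|\eta-\xi\|<\varepsilon,\ \langle\eta-\xi,\Phi\eta-\Phi\xi\rangle<\varepsilon\}.$$
By Proposition 4.4, this set is star-shaped about $\xi$, and it contains an initial part of every segment in $G$ which starts at $\xi$.

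The last paragraph of the following proof is the usual construction of weak\* support points (*cf.* [13]).

**Lemma 4.5.** *If $\xi\in G$ and $W(\xi,\varepsilon)\subset F_n$ for some $\varepsilon>0$ and $n\geq1$, then $\xi\in\Omega$.*

*Proof.* Put $\delta=\varepsilon/(3n)$, and let $\eta\in G$ satisfy $0<\|\eta-\xi\|\le\delta$. Let $\varphi$ be the function of Proposition 4.4 for the segment from $\xi$ to $\eta$. Suppose that $\varphi(t_0)-\varphi(0)=\varepsilon$ for some $t_0\in(0,1]$. For $t<t_0$, the point $\xi+t(\eta-\xi)$ lies in $W(\xi,\varepsilon)\subset F_n$. The Lipschitz property of $f^*$ then gives $|\varphi|\le n\delta$ on $[0,t_0]$. So $\varepsilon\le2n\delta$, which is false. Hence $\varphi(1)-\varphi(0)<\varepsilon$, and $\eta\in W(\xi,\varepsilon)\subset F_n$.

Since $G$ is dense in $\operatorname{dom}f^*$ and $F_n$ is closed, the convex set
$$M:=\{\eta\in\operatorname{dom}f^*:\|\eta-\xi\|\le\delta/2\}$$
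is contained in $F_n$. In particular, $M\subset G$ and $f^*$ is bounded on $M$. So $M$ is the intersection of a closed ball with a sublevel set of $f^*$, and it is weak\* compact. Its support function $\sigma(v)=\max_{\eta\in M}\langle\eta,v\rangle$ is continuous on $X$, and $\sigma^*=\iota_M$.

Suppose that $\xi\notin\Omega$, and choose $\zeta\notin\operatorname{dom}f^*$ with $\alpha:=\|\zeta-\xi\|<\delta/4$. There is a unit vector $v\in X$ with $\sigma(v)<\langle\zeta,v\rangle\le\langle\xi,v\rangle+\alpha$. By (F2) with $\lambda=1/2$, there are $v'\ne0$ and $\xi'\in\partial\sigma(v')$ such that $\|\xi'-\xi\|\le2\alpha<\delta/2$. Thus $v'$ attains its supremum over $M$ at $\xi'\in M\subset G$. Since $\|\xi'-\xi\|<\delta/2$ and $\operatorname{dom}f^*$ is convex, $v'$ attains its supremum over $\operatorname{dom}f^*\supset G$ at the same point. This contradicts (2). $\square$

For $\xi,\eta\in G$, write $\eta\prec\xi$ if $\xi=\lambda\eta+(1-\lambda)\zeta$ for some $\zeta\in G$ and $\lambda\in(0,1)$. This relation is transitive because $G$ is convex.

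**Lemma 4.6.** *Let $x\in U$ and $\eta\prec\xi$. If $\langle\eta-\xi,\Phi\xi-x\rangle>0$, then there is $\varepsilon>0$ such that $\langle\eta-\xi',\Phi\xi'-x\rangle>0$ for all $\xi'\in W(\xi,\varepsilon)$.*

*Proof.* Put $w=\eta-\xi$ and $p=\Phi\xi$. Since $\eta\prec\xi$, we have $\xi-tw\in G$ for small $t>0$. By Proposition 4.4, we can fix such a $t$ for which $q:=\Phi(\xi-tw)$ satisfies $\langle w,q-x\rangle>0$.

Let $\xi'\in W(\xi,\varepsilon)$ and $p'=\Phi\xi'$. For every $a\in X$,
$$\langle\xi'-\xi,p'-a\rangle\le\varepsilon(1+\|p-a\|).$$
Monotonicity gives $\langle\xi'-\xi+tw,p'-q\rangle\ge0$, so $t\langle w,p'-q\rangle\ge-\varepsilon(1+\|p-q\|)$. Consequently,
$$\begin{aligned}\langle\eta-\xi',p'-x\rangle&=\langle w,q-x\rangle+\langle w,p'-q\rangle-\langle\xi'-\xi,p'-x\rangle\\&\ge\langle w,q-x\rangle-\frac\varepsilon t(1+\|p-q\|)-\varepsilon(1+\|p-x\|).\end{aligned}$$
The last expression is positive when $\varepsilon$ is small. $\square$

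We now use nested balls, as in the proof of Baire's theorem. The inequalities in (c) below allow the retraction property to force the limit point into $G$.

**Proposition 4.7** (Interior of the domain of the conjugate). *The set $\Omega$ is nonempty.*

*Proof.* Suppose that $\Omega=\emptyset$. Fix $x\in U$ and put $\gamma=\nabla f(x)$. We construct points $\xi_k\in G$, with $p_k:=\Phi\xi_k$, and closed balls $B_k$ of positive radius centered at $\xi_k$, such that:

(a) $\gamma\notin B_0$;

(b) for $k\ge1$, $B_k\subset B_{k-1}\setminus F_k$, and the radius of $B_k$ is at most $1/\big(k(1+\|p_k-x\|)\big)$;

(c) for $j<k$, $\xi_j\prec\xi_k$ and $\langle\xi_j-\xi_k,p_k-x\rangle>0$.

Start with any $\xi_0\in G\setminus\{\gamma\}$ and a small ball $B_0$. Assume that the construction has been carried out up to $k$, and let $\xi'=(1-s)\xi_k+s\gamma$ with $s\in(0,1)$. Then $\xi_j\prec\xi'$ for all $j\le k$. For each $\varepsilon>0$, we have $\xi'\in W(\xi_k,\varepsilon)$ when $s$ is small. By Lemma 4.6, we can therefore choose $s$ so that $\xi'\in\operatorname{int}B_k$ and
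$$\langle\xi_j-\xi',\Phi\xi'-x\rangle>0\tag{11}$$
for all $j<k$. Inequality (11) also holds for $j=k$, by strict monotonicity, because $\xi_k-\xi'=\frac s{1-s}(\xi'-\gamma)\ne0$.

Applying Lemma 4.6 at $\xi'$, choose $\varepsilon>0$ so that $W(\xi',\varepsilon)\subset\operatorname{int}B_k$ and every point of $W(\xi',\varepsilon)$ satisfies (11) in place of $\xi'$, for all $j\le k$. Lemma 4.5 provides $\eta\in W(\xi',\varepsilon)\setminus F_{k+1}$. As $F_{k+1}$ is closed, there is $\lambda\in(0,1)$ such that
$$\xi_{k+1}:=\lambda\xi'+(1-\lambda)\eta\notin F_{k+1}.$$
This point lies in $W(\xi',\varepsilon)$, and $\xi'\prec\xi_{k+1}$. Hence (c) holds for $k+1$, and a sufficiently small ball $B_{k+1}$ satisfies (b). The construction is complete.

By (b), the sequence $\{\xi_k\}$ converges to a point $\xi$ which lies in no $F_k$. So $\xi\notin G$ by (10). On the other hand, for $k\geq1$ and every $j$,
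$$\langle\xi_j-\xi_k,p_k-x\rangle\ge-1/k.$$
This follows from (c) when $j<k$, and from (b) when $j\ge k$. The same inequality then holds with $\xi_j$ replaced by any point of the weak\* closed convex hull $D$ of $\{\xi_j\}$.

Let $y$ be given by Lemma 4.1 for $D$ and $x$. Then
$$\langle\nabla f(y)-\xi_k,p_k-x\rangle\ge-1/k\qquad\text{and}\qquad\langle\xi_k-\nabla f(y),y-x\rangle\ge0.$$
Adding these inequalities, we obtain
$$f(y)+f^*(\xi_k)-\langle\xi_k,y\rangle=D_f(y,p_k)\le\langle\xi_k-\nabla f(y),p_k-y\rangle\le1/k.$$
By lower semicontinuity, $f(y)+f^*(\xi)-\langle\xi,y\rangle\le0$. Hence $\xi=\nabla f(y)\in G$, a contradiction. $\square$

## 5 Legendre functions, reflexivity and the retraction property

We can now prove our main result.

**Theorem 5.1** (Characterization of the retraction property). *Let $X$ be a real Banach space with $\dim X\ge2$, and let $f$ be admissible. The following statements are equivalent.*

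(i) *$X$ is reflexive and $f$ is Legendre.*

(ii) *$f$ has the retraction property on every nonempty convex set which is closed in $U$.*

(iii) *$f$ has the retraction property on $U$ and on every nonempty intersection of $U$ with a closed affine hyperplane.*

(iv) *$f$ has the retraction property on $U$, and the sublevel sets of $D_f(\cdot,p)$ are bounded for every $p\in U$.*

(v) *$X$ is reflexive and $f$ has the retraction property on $U$.*

*Proof.* By Theorem 3.2 and (F3), statement (i) implies all the others. Also, (ii) implies (iii). Assume now one of (iii), (iv) and (v). The results of Section 4 apply, so
$$\emptyset\ne\Omega\subset G=\operatorname{dom}\partial f^*.\tag{12}$$

*Step 1. We have $G=\Omega$.*

Under (iv) this follows from (F3), since $D_f(\cdot,p)$ differs from $f-\nabla f(p)$ by a constant.

Under (v), a point of $G\setminus\Omega$ could be separated from the nonempty open convex set $\Omega$ by a nonzero element of $X^{**}=X$. Since $G\subset\operatorname{dom}f^*\subset\overline\Omega$, this would contradict (2).

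Assume (iii). If $X$ is finite dimensional, then (v) holds, so let $X$ be infinite dimensional. Take $\xi_0\in G$ and $\xi_1\in\Omega$. We may assume that $w:=\xi_0-\xi_1\ne0$. Put $p=\Phi\xi_0$ and $Y=\ker w$, and choose $a\in U$ with $\langle w,a\rangle>\langle w,p\rangle$.

The function $f_1(v):=f(a+v)$ is admissible on $Y$, and $\operatorname{int}\operatorname{dom}f_1=Y\cap(U-a)$. Its Bregman distance is $D_{f_1}(v,v')=D_f(a+v,a+v')$. By (iii), $f_1$ has the retraction property on the interior of its domain. Since the sublevel sets of $f-\xi_1$ are bounded, so are those of $f_1-\xi_1|_Y$. Thus $\xi_1|_Y\in\operatorname{int}\operatorname{dom}f_1^*$.

Proposition 4.3, applied to $f_1$, yields $q\in U\cap(a+Y)$ such that $\nabla f(q)-\xi_1$ vanishes on $Y$. Hence $\nabla f(q)=\xi_0+tw$ for some $t\in\mathbb R$. Since $q\ne p$, strict monotonicity gives
$$0<\langle\nabla f(q)-\xi_0,q-p\rangle=t\langle w,a-p\rangle,$$
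so $t>0$. Therefore $\xi_0$ lies strictly between $\xi_1\in\Omega$ and $\nabla f(q)\in\operatorname{dom}f^*$. It follows that $\xi_0\in\Omega$.

*Step 2. Statement (i) holds.*

By (12) and Step 1, $\operatorname{dom}\partial f^*=G$ is open. Let $\xi\in G$ and $w\in X^*$. Proposition 4.4 shows that $t\mapsto f^*(\xi+tw)$ is differentiable at $0$, with derivative $\langle w,\Phi\xi\rangle$. Hence $\partial f^*(\xi)=\{\Phi\xi\}$. In particular, $\operatorname{ran}\partial f^*\subset X$. Applying (F2) to $f^*$ on $X^*$, and using the closedness of $X$ in $X^{**}$, we find that the domain of the biconjugate $f^{**}:X^{**}\to(-\infty,+\infty]$ is contained in $X$.

Choose $x\in U$, $r>0$ and $m\in\mathbb R$ such that $f\le m$ on the closed ball of radius $r$ about $x$. Then $f^*(\xi)\ge\langle\xi,x\rangle+r\|\xi\|-m$ for all $\xi\in X^*$. Hence $f^{**}\le m$ on the ball of radius $r$ about $x$ in $X^{**}$. So $X$ contains a ball of $X^{**}$, that is, $X$ is reflexive.

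Finally, $\Omega\ne\emptyset$, the mapping $\partial f^*$ is single-valued on its domain, and so is $\partial f$ by Proposition 4.2. Thus $f$ is Legendre. $\square$

Recall that $f$ is *cofinite* if $\operatorname{dom}f^*=X^*$. It is *totally convex* if $\inf\{D_f(y,p):y\in\operatorname{dom}f,\ \|y-p\|=t\}>0$ for all $p\in U$ and $t>0$ (see [7]).

**Corollary 5.2.** *Let $\dim X\geq2$, and let $f$ be admissible and either cofinite or totally convex. Then $f$ has the retraction property on $U$ if and only if $X$ is reflexive and $f$ is Legendre.*

*Proof.* The sublevel sets of $D_f(\cdot,p)$ are bounded. In the cofinite case this follows from (F3). In the totally convex case, convexity gives $D_f(y,p)\ge c\|y-p\|$ for $\|y-p\|\ge1$, where $c>0$ is the above infimum for $t=1$. Now use the equivalence of (i) and (iv) in Theorem 5.1. $\square$

## 6 Examples

### 6.1 Finite dimensional examples

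Our first example is a classical maximum likelihood computation. It shows that the convexity criterion of Corollary 3.3 does not extend to proper convex subsets of $U$.

**Example 6.1** (A retract whose gradient image is not convex). Let $f(x)=\sum_{i=1}^3(x_i\log x_i-x_i)$ on the nonnegative orthant of $\mathbb R^3$, and let $f=+\infty$ elsewhere. The set $C=\{x\in U:x_1+x_2+x_3=1\}$ satisfies (H1). Put
$$p(s)=(s^2,\,2s(1-s),\,(1-s)^2),\qquad K=\{p(s):0<s<1\}.$$
Then
$$\nabla f(p(s))=(0,\log2,0)+(\log s)\,(2,1,0)+\log(1-s)\,(0,1,2),$$
so neither $K$ nor $\nabla f(K)$ is convex. For $x\in C$, let $y=p(x_1+x_2/2)$. The vector $y-x$ is orthogonal to $(2,1,0)$ and to $(0,1,2)$. Hence (3) holds, and $K$ is a sunny R-QBNE retract of $C$.

**Example 6.2** (The real line is exceptional). Let $f(x)=x^2/2$ on $[0,1]$, and let $f=+\infty$ elsewhere. This admissible function is not Legendre. By Proposition 3.1, the fixed point set of an R-QBNE self-map of an interval $C\subset(0,1)$ is an interval $K$ which is closed in $C$. Each $x\in C$ has a nearest point in $K$, and this point satisfies (3). Thus $f$ has the retraction property on every such $C$, and the assumption $\dim X\ge2$ in Theorem 5.1 is needed.

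### 6.2 A nonreflexive example

The retraction property on $U$ alone does not imply reflexivity. Hence the additional requirements in Theorem 5.1(iii)–(v) cannot be dropped.

**Example 6.3.** *There is a Lipschitz, strictly convex and Gâteaux differentiable function $f:\ell_1\to\mathbb R$ which has the retraction property on $\ell_1$.*

*Proof.* In this proof subscripts on $\xi$, $\zeta$ and $v$ denote coordinates, and $e_n$ is the $n$-th unit vector. For $\xi\in\ell_\infty$, put
$$q(\xi)=\sum_{k\ge1}2^{-k}\xi_k^2,\qquad u_n(\xi)=\xi_n^2+q(\xi),\qquad M=\{\xi:u_n(\xi)\le1\ \ \forall n\ge1\}.$$
The functions $u_n$ are strictly convex, and weak\* continuous on bounded sets. So $M$ is a weak\* compact convex subset of the unit ball. For $\xi\in M$, the derivative $u_n'(\xi)=2\xi_ne_n+(2^{1-k}\xi_k)_k$ belongs to $\ell_1$ and has norm at most $4$.

Let $\psi(s)=-\sqrt{1-s}$ for $s\in[0,1]$, and define
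$$g(\xi)=\sum_{n\ge1}2^{-n}\psi(u_n(\xi))\quad(\xi\in M),\qquad f(x)=\max_{\xi\in M}\,[\langle\xi,x\rangle-g(\xi)]\quad(x\in\ell_1).$$
The function $g$ is strictly convex and weak\* continuous on $M$. Hence $f$ is convex and Lipschitz, and $\partial f(x)$ consists of the unique maximizer. Thus $f$ is Gâteaux differentiable.

*Step 1. Let $D\subset M$ be weak\* closed and convex, with more than one point. Let $x\in\ell_1$, and let $\xi$ minimize $g-\langle\cdot,x\rangle$ over $D$. Then $u_n(\xi)<1$ for all $n$, the series*
$$y(\xi):=\sum_{n\ge1}2^{-n}\psi'(u_n(\xi))\,u_n'(\xi)$$
*converges in $\ell_1$, and*
$$\nabla f(y(\xi))=\xi,\qquad\langle\zeta-\xi,y(\xi)-x\rangle\ge0\quad\forall\zeta\in D.\tag{13}$$

Let $\zeta\in M$. The difference quotients at $0$ of the convex function $t\mapsto\psi(u_n(\xi+t(\zeta-\xi)))$, $t\in[0,1]$, are at most $1$. As $t\downarrow0$, they decrease to
$$d_n(\zeta)=\psi'(u_n(\xi))\langle\zeta-\xi,u_n'(\xi)\rangle.$$
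Here $d_n(\xi)=0$, and $d_n(\zeta)=-\infty$ if $u_n(\xi)=1$ and $\zeta\ne\xi$. By monotone convergence, the directional derivative of $g$ at $\xi$ in the direction $\zeta-\xi$ is $\sum_n2^{-n}d_n(\zeta)$. Minimality of $\xi$ gives
$$\sum_{n\ge1}2^{-n}d_n(\zeta)\ge\langle\zeta-\xi,x\rangle\qquad\forall\zeta\in D.\tag{14}$$

Let $\eta$ be the midpoint of two distinct points of $D$. Since $q$ is strictly convex, there is $\delta>0$ such that $u_n(\eta)\le1-2\delta$ for all $n$. If $u_n(\xi)\ge1-\delta$, then
$$\langle\eta-\xi,u_n'(\xi)\rangle\le u_n(\eta)-u_n(\xi)\le-\delta,$$
and so $d_n(\eta)\le-\delta\psi'(u_n(\xi))$. For the other indices, $\psi'(u_n(\xi))\le\psi'(1-\delta)$ and $d_n(\eta)\le1$. Therefore (14), with $\zeta=\eta$, shows that $u_n(\xi)<1$ for all $n$ and that $\sum_n2^{-n}\psi'(u_n(\xi))<\infty$.

Thus $y(\xi)\in\ell_1$, and the directional derivative above equals $\langle\zeta-\xi,y(\xi)\rangle$ for every $\zeta\in M$. It follows that $\xi$ maximizes $\langle\cdot,y(\xi)\rangle-g$ over $M$. Together with (14), this proves (13).

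*Step 2. The function $f$ is strictly convex.*

Let $x\in\ell_1$, and apply Step 1 with $D=M$, so that $\xi=\nabla f(x)$. The vector $v=x-y(\xi)$ satisfies $\langle\zeta-\xi,v\rangle\le0$ for all $\zeta\in M$. Put $\rho=1-q(\xi)$. Then $\xi_n^2<\rho$ for all $n$, and in particular $\rho>0$.

Fix $k\le N$, let $\xi^{N}$ be $\xi$ with its first $N$ coordinates replaced by zero, and consider
$$\zeta=\xi\pm te_k-(3t/\rho)\,\xi^{N}.$$
For small $t>0$ we have $q(\zeta)\le q(\xi)+3t$, and $\zeta_n^2\le\rho-3t$ for all $n>N$. Hence $u_n(\zeta)\le1$ for $n>N$. The same holds for $n\le N$ when $t$ is small, by continuity. So $\zeta\in M$, and consequently
$$|v_k|\le(3/\rho)\sum_{n>N}|v_n|.$$
Letting $N\to\infty$, we get $v=0$. Thus $x=y(\nabla f(x))$, so $\nabla f$ is injective and $f$ is strictly convex.

*Step 3. The retraction property.*

Let $K$ be the fixed point set of an R-QBNE self-map of $\ell_1$. If $K$ is a singleton, the constant mapping is the required retraction. Otherwise the weak\* closed convex hull $D\subset M$ of $\nabla f(K)$ has more than one point. Given $x\in\ell_1$, Step 1 provides a point $y$ which satisfies (3) and has $\nabla f(y)\in D$. The latter fact makes (4) impossible for every $z$. So $y\in K$ by Proposition 3.1, and Proposition 2.2 applies. $\square$

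**Remark 6.4.** In a nonreflexive space, Section 4 gives necessary conditions for the retraction property on $U$ alone, and Example 6.3 shows that this property can occur. We do not characterize it in that setting. By Theorem 5.1, any such function fails to have the retraction property on some hyperplane section of $U$. $\diamondsuit$
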